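# Minimax linear pooling with missing forecasts using a paired Gibbs posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams in a collaborative forecast project often fail to submit. A common remedy is to keep one weight per team and renormalize the weights over the teams that are present. Renormalization makes the class of linear pools nonconvex, so the theory of convex aggregation no longer says how well the best pool can be learned. In this manuscript we answer that question for the continuous ranked probability score. With $C$ forecasters, $n\ge C^2$ independent and identically distributed rounds, bounded scores, and no assumption on why forecasts are missing, the minimax excess score is of order

$$\frac Cn\,\log\min\{C,\log n\}.$$

Missing forecasts therefore have an unavoidable cost relative to the complete-data rate $C/n$, but the cost is at most an iterated logarithm of the sample size. The rate is attained, with exponential tails, by a stacked Gibbs posterior over pairs of weight vectors. In contrast, every method that reports a single weight vector, including the usual posterior mean, has worst-case excess score of order at least $\sqrt{C/n}$. The main tool is a local entropy bound for renormalized pools.

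## 1 Introduction

Forecast hubs collect probabilistic forecasts of a common target from many teams and publish a combination of them. A standard combination is the *linear pool*, a mixture of the submitted distributions whose weights are fitted to past performance under a proper scoring rule (Geweke and Amisano, 2011; Yao et al., 2018). Wadsworth and Niemi (2025) proposed fitting these weights with the stacked Gibbs posterior (SGP), a Gibbs posterior on the simplex built from the continuous ranked probability score (CRPS). They proved consistency for independent data and a fixed, complete set of forecasts. Hub data are rarely complete. Their analysis of the FluSight competition had to discard, in each region, every team that missed a week, and they closed by suggesting that the SGP be modified to use such teams. The same difficulty arises in surveys of professional forecasters (Capistrán and Timmermann, 2009).

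A simple way to include intermittent teams is to give absent forecasters weight zero and rescale the other weights to sum to one. Ray et al. (2023) did this for the trained quantile ensembles of the US COVID-19 Forecast Hub, and it is the standard way to combine "sleeping" experts (Freund et al., 1997; Devaine et al., 2013). Its statistical cost is less well understood. For squared error and complete data, the best convex combination of $C$ forecasts can be learned from $n\ge C^2$ observations at the optimal rate $C/n$ (Tsybakov, 2003; Lecué, 2013). With missing forecasts, the best guarantee we know of is $(C/n)\log(en/C)$, which follows for binary outcomes from the general theory of Rakhlin et al. (2017).

In this manuscript we show that the minimax rate is neither of these. It is $(C/n)\log\min\{C,\log n\}$. We introduce a *paired* SGP that attains it. We also show that the obvious extension of the SGP, which estimates one weight vector and renormalizes it in each round, cannot improve on $\sqrt{C/n}$ in the worst case, however that vector is estimated.

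Section 2 sets up linear pooling with missing forecasts and reviews earlier guarantees. Section 3 defines the paired SGP and states the results. Section 4 discusses limitations. All proofs are in the appendix.

## 2 Probabilistic forecasts and linear pooling with missing submissions

There are $C\ge2$ forecasters, indexed by $[C]=\{1,\dots,C\}$. One round of forecasting is an observation

$$Z=\big(A,(P_c)_{c\in A},Y\big).$$

Here $A\subseteq[C]$ is the nonempty set of forecasters who submit, $P_c$ is the cumulative distribution function (CDF) submitted by forecaster $c$, and $Y\in\mathbb R$ is the outcome. We observe independent and identically distributed (i.i.d.) rounds $Z_1,\dots,Z_n$ with law $\mathcal L$. The three parts of a round may depend on one another in any way. Thus forecasts may change between rounds, none of them need be correct, and absence may be informative about the outcome.

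Forecasts are scored by the CRPS (Gneiting and Raftery, 2007),

$$\mathrm{CRPS}(P,y)=\int_{-\infty}^{\infty}\big(P(t)-\mathbf 1\{y\le t\}\big)^2\,dt .$$

The only restriction on $\mathcal L$ is that, almost surely,

$$\mathrm{CRPS}(P_c,Y)\le B\quad\text{for all }c\in A. \tag{1}$$

This holds, for example, when outcomes and forecasts are supported on an interval of length $B$. Throughout, $K$ denotes a positive universal constant whose value may change between occurrences.

### 2.1 Renormalized linear pooling

Let $\Omega$ be the set of vectors of $C$ positive weights summing to one, and write $w(A)=\sum_{c\in A}w_c$. The *renormalized linear pool* with weights $w\in\Omega$ is

$$\bar P_w=\sum_{c\in A}\frac{w_c}{w(A)}\,P_c . \tag{2}$$

Ratios of weights are unrestricted. Limits of (2) therefore include rules that use a group of forecasters only when all preferred forecasters are absent.

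A *combination rule* $P$ is any measurable map from the submissions $(A,(P_c)_{c\in A})$ to a CDF. Its risk is $R(P)=\mathbb E\,\mathrm{CRPS}(P,Y)$, and its average score on the sample is $S_n(P)$. The benchmark is $R^*=\inf_{w\in\Omega}R(\bar P_w)$. The minimax excess score is

$$\mathcal E(n,C)=\inf_{\hat P}\ \sup_{\mathcal L}\ \big\{\mathbb E R(\hat P)-R^*\big\},$$

where $\hat P$ ranges over combination rules computed from the sample and $\mathcal L$ over laws satisfying (1).

Earlier work on sleeping experts uses different benchmarks. Freund et al. (1997) and Devaine et al. (2013) compete with (2) after multiplying the regret in each round by $w(A)$. This restores convexity, but gives almost no control on rounds where $w(A)$ is small, and those may be most rounds. Kleinberg et al. (2010) compete with the best ranking of the forecasters, and obtain average regret of order $\sqrt{C\log C/n}$ for arbitrary bounded losses.

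The closest result for our benchmark is Theorem 3 of Rakhlin et al. (2017). For binary outcomes the CRPS is squared error, and thresholding the pooled probability is a linear inequality in $w$. The pools thus form a Vapnik–Chervonenkis (VC) class of dimension at most $C$, and that theorem gives the rate $(C/n)\log(en/C)$. Their Theorem 6 shows that the logarithm is necessary for general VC classes. Any improvement must therefore use the particular form of (2).

## 3 Paired stacked Gibbs posterior

### 3.1 Gibbs posterior over pairs of weights

A Gibbs posterior updates a prior by the exponential of an empirical risk (Bissiri et al., 2016). The SGP uses the risk $S_n(\bar P_w)$ and forecasts with the posterior mean of $w$. The paired SGP changes both choices. For $u,v\in\Omega$, let $\bar P_{u,v}=(\bar P_u+\bar P_v)/2$ and

$$Q_n(u,v)=\tfrac12S_n(\bar P_{u,v})+\tfrac14S_n(\bar P_u)+\tfrac14S_n(\bar P_v).$$

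**Definition 1.** Let $\pi$ be the Dirichlet$(\lambda,\dots,\lambda)$ distribution and let $\eta>0$ be a learning rate. The paired SGP and its ensemble forecast are

$$\pi_n^{(\eta)}(du,dv)\propto\exp\{-\eta nQ_n(u,v)\}\,\pi(du)\,\pi(dv),\qquad \hat P_n=\int\bar P_{u,v}\,d\pi_n^{(\eta)} .$$

The forecast $\hat P_n$ is still a linear pool of the submitted forecasts. By symmetry, the weight it gives to $c\in A$ is the posterior mean of $u_c/u(A)$. In other words, weights are renormalized first and averaged afterwards.

The risk $Q_n$ is the Q-aggregation criterion (Dai et al., 2012; Lecué and Rigollet, 2014) restricted to equal mixtures of two pools. Two-point mixtures were used to overcome nonconvexity by Audibert (2007), and midpoints by Kanade et al. (2024). The property we need is a form of the offset condition of Liang et al. (2015).

**Proposition 1.** *Let $D_n(u,w)$ be the sample average of $\|\bar P_u-\bar P_w\|_{L^2}^2$. For all $u,v,w\in\Omega$,*

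$$S_n(\bar P_{u,v})-S_n(\bar P_w)+\tfrac18\{D_n(u,w)+D_n(v,w)\}\le2\{Q_n(u,v)-\inf Q_n\}.$$

### 3.2 Local entropy of renormalized pools

Proposition 1 reduces the analysis to counting the distinguishable pools near a given one. With complete data a volume argument does this; see Compton et al. (2026) for a recent version in Hellinger distance. With missing forecasts the denominators in (2) depend on $w$, and the pools no longer form a convex set. The following theorem is the main technical result. For $t\ge1$, put

$$\varphi(C,t)=\log\min\{C,\ 2+\log t\}\ \ge\ \log 2 .$$

**Theorem 1.** *Let $A_1,\dots,A_m$ be nonempty subsets of $[C]$, and let $a_i\in[-1,1]^C$ vanish outside $A_i$. For $w\in\Omega$, define $g_w\in\mathbb R^m$ by*

$$g_w(i)=\frac{\langle a_i,w\rangle}{w(A_i)} .$$

*Let $\rho\ge1$ and $0<\delta\le1$. If $N$ such vectors have Euclidean norm at most $\rho$ and pairwise distances at least $\delta\rho$, then*

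$$\log N\le KC\,\{\varphi(C,mC)+\log(1/\delta)\}.$$

The proof samples rows at a rate proportional to $g_w(i)^2$ and encodes a slightly larger set containing the sample. Recording the order of the weights would make this easy, but it costs about $\log C$ bits per forecaster. The proof instead removes forecasters in stages and records when each one leaves, using a counter that is restarted at a few shared reference points. This costs about $\log\log(mC)$ bits per forecaster.

### 3.3 Minimax optimality

**Theorem 2.** *Let $n\ge C\ge2$, $1/C\le\lambda\le1$ and $\eta\ge\lambda C(\log n)/B$. For every law satisfying (1) and every $x>0$, with probability at least $1-e^{-x}$,*

$$R(\hat P_n)-R^*\le KB\,\frac{C\varphi(C,n)+x}{n}.$$

The theorem covers the uniform prior $\lambda=1$ and every sufficiently large learning rate. It does not require a risk minimizer to exist or to be unique.

**Theorem 3.** *Let $n\ge C\ge2$.*

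*(a) For every data-dependent combination rule $\hat P$, there is a law satisfying (1) for which*

$$\mathbb ER(\hat P)-R^*\ge\frac{B}{K}\,\frac Cn\,\varphi(C,n/C).$$

*The law can be chosen so that the outcome takes two values, each forecaster always submits the same forecast, and at most three forecasters submit in any round.*

*(b) If $C\ge3$, then for every estimator $\hat w$ with values in $\Omega$, there is a law satisfying (1) for which*

$$\mathbb ER(\bar P_{\hat w})-R^*\ge\frac BK\sqrt{\frac Cn}.$$

When $n\ge C^2$ we have $2+\log n\le2\{2+\log(n/C)\}$, and hence $\varphi(C,n)\le2\varphi(C,n/C)$. Integrating the tail bound of Theorem 2 and comparing with Theorem 3(a) gives the minimax rate.

**Corollary 1.** *For all $C\ge2$ and $n\ge C^2$,*

$$\frac1K\,\frac{BC}{n}\,\varphi(C,n)\ \le\ \mathcal E(n,C)\ \le\ K\,\frac{BC}{n}\,\varphi(C,n),$$

*and the paired SGP attains the upper bound.*

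If no forecasts are missing, the vectors $g_w$ lie in a subspace of dimension at most $C$. Theorem 1 then holds with $\varphi$ replaced by $1$, and the proof of Theorem 2 gives the rate $BC/n$. The factor $\varphi(C,n)$ is therefore the price of missing forecasts.

## 4 Discussion

We have determined how accurately the best renormalized linear pool can be learned, and shown that a modification of the SGP achieves this accuracy. Although there may be exponentially many patterns of submission, they increase the minimax rate only by an iterated logarithm. The form of the ensemble matters much more, since reducing the posterior to one weight vector changes the dependence on $n$ from about $1/n$ to $1/\sqrt n$.

The upper bound uses only that the score is the squared Hilbert norm of a quantity that is affine in the forecast. It therefore also holds for bounded Brier, energy and threshold-weighted CRPS scores. It does not cover the unbounded logarithmic score.

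There are several other limitations. For $C\le n<C^2$, the upper and lower bounds may differ by a factor of order at most $\log(2+\log C)$. The rounds are assumed i.i.d., whereas hub data are time series. The lower bounds use unfavorable submission patterns, and milder missingness may allow better rates. The learning rate is chosen for prediction, and we make no claim about the coverage of credible sets. Finally, the paired SGP need not be log-concave, and we do not give a polynomial-time sampler. The hardness result of Kanade and Steinke (2014) for rankings of sleeping experts suggests that efficient computation may need further assumptions.

## References

Agmon, S. (1954). The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6:382–392.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, 20.

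Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709.

Bissiri, P. G., Holmes, C. C., and Walker, S. G. (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society Series B*, 78:1103–1130.

Capistrán, C. and Timmermann, A. (2009). Forecast combination with entry and exit of experts. *Journal of Business & Economic Statistics*, 27:428–440.

Cohen, M. B., Musco, C., and Pachocki, J. (2020). Online row sampling. *Theory of Computing*, 16(15):1–25.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40:1878–1905.

Devaine, M., Gaillard, P., Goude, Y., and Stoltz, G. (2013). Forecasting electricity consumption by aggregating specialized experts. *Machine Learning*, 90:231–260.

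Dhar, D. (1990). Self-organized critical state of sandpile automaton models. *Physical Review Letters*, 64:1613–1616.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. *ACM Symposium on Theory of Computing*, 334–343.

Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *The Annals of Statistics*, 48:629–654.

Geweke, J. and Amisano, G. (2011). Optimal prediction pools. *Journal of Econometrics*, 164:130–141.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378.

Kanade, V., Rebeschini, P., and Vaškevičius, T. (2024). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *Journal of Machine Learning Research*, 25.

Kanade, V. and Steinke, T. (2014). Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 6(3).

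Kleinberg, R., Niculescu-Mizil, A., and Sharma, Y. (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272.

Lecué, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*, 19:2153–2166.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *The Annals of Statistics*, 42:211–224.

Lee, W. S., Bartlett, P. L., and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44:1974–1980.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23:789–824.

Ray, E. L., Brooks, L. C., Bien, J., et al. (2023). Comparing trained and untrained probabilistic ensemble forecasts of COVID-19 cases and deaths in the United States. *International Journal of Forecasting*, 39:1366–1383.

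Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147.

Saxton, D. and Thomason, A. (2015). Hypergraph containers. *Inventiones Mathematicae*, 201:925–992.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Learning Theory and Kernel Machines*, 303–313.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wadsworth, S. and Niemi, J. (2025). Bayesian stacking via proper scoring rule optimization using a Gibbs posterior. arXiv:2509.04203.

Yao, Y., Vehtari, A., Simpson, D., and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. *Bayesian Analysis*, 13:917–1003.

Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15:109–144.

## 5 Appendix: Proofs of proposition 1 and theorems 1–3

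We use three standard facts.

* *Sauer's lemma* (Sauer, 1972), applied to homogeneous halfspaces. As $w$ ranges over $\mathbb R^C$, a list of $s$ strict homogeneous linear inequalities has at most $\sum_{k\le C}\binom sk\le\{e(1+s/C)\}^C$ patterns of truth values.
* *Dudley's inequality* (Vershynin, 2018, Theorem 8.1.6). Let $\mathcal T\subset\mathbb R^n$ be bounded and contain $0$, with Euclidean covering numbers $\mathcal N(\mathcal T,\epsilon)$. Let $\sigma_i$ be independent uniform signs. With probability at least $1-2e^{-x}$,
$$\sup_{f\in\mathcal T}\sum_i\sigma_if_i\le K\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\epsilon)}\,d\epsilon+\sqrt x\,\operatorname{diam}\mathcal T\Big).$$
* *The Gibbs variational principle.* The distribution $\pi_n^{(\eta)}$ minimizes $\int Q_n\,d\nu+\mathrm{KL}(\nu\,\|\,\pi\otimes\pi)/(\eta n)$ over probability measures $\nu$.

### 5.1 Proof of proposition 1

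The parallelogram law gives

$$S_n(\bar P_{u,v})=\tfrac12\{S_n(\bar P_u)+S_n(\bar P_v)\}-\tfrac14D_n(u,v).$$

Hence $Q_n(u,v)=\tfrac12\{S_n(\bar P_u)+S_n(\bar P_v)\}-\tfrac18D_n(u,v)$. Substitution shows that the left side of the proposition equals $2Q_n(u,v)-Q_n(u,w)-Q_n(v,w)$. Each of the two subtracted terms is at least $\inf Q_n$. ∎

### 5.2 Proof of theorem 1

Let $\mathcal W$ be the set of the $N$ weight vectors. Put $H=2+\log(mC)$ and $\Theta=\min\{C,H\}$, so that $\log\Theta=\varphi(C,mC)$.

Let $r\ge1$ be a parameter, chosen at the end. Let $\Pi$ be a Poisson process on $[m]\times(0,1)$ with intensity $\kappa=rC/\rho^2$ on each row. Write its points as $p=(i_p,U_p)$, and say that $p$ *involves* $c$ if $c\in A_{i_p}$. Define

$$I_w=\{p\in\Pi:\ U_p<g_w(i_p)^2\}.$$

Then $\mathbb E|I_w|\le rC$ for $w\in\mathcal W$.

**Lemma 1.** *There is a family $\mathcal F$ of subsets of $\Pi$, depending on $\Pi$, such that $|\mathcal F|\le(r\Theta)^{KC}$, every $F\in\mathcal F$ has $|F|\le KC(r\Theta)^7$, and for every $w\in\mathcal W$,*

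$$\mathbb P(I_w\subseteq F\text{ for some }F\in\mathcal F)\ge\tfrac12 .$$

Covering many sets by a few slightly larger ones is the idea of the container method (Balogh et al., 2015; Saxton and Thomason, 2015). The reconstruction from counters in Step 4 below was suggested by the burning algorithm of Dhar (1990).

**Proof when $C\le H$.** For an ordering $\sigma$ of $[C]$, let $c_\sigma(i)$ be the first element of $A_i$. The vectors

$$\big(\langle a_i,z^{(c_\sigma(i))}\rangle\big)_{i\le m},\qquad z^{(1)},\dots,z^{(C)}\in\mathbb R^C,$$

form a linear space of dimension at most $C^2$. Let $\ell_i^\sigma$ be the diagonal entries of the orthogonal projection onto this space. Then $\sum_i\ell^\sigma_i\le C^2$, and $y_i^2\le\ell_i^\sigma\|y\|^2$ for every $y$ in the space.

If $\sigma$ sorts $w$ in decreasing order, the vector $y_i=\langle a_i,w\rangle/w_{c_\sigma(i)}$ lies in the space and satisfies $|g_w(i)|\le|y_i|\le C|g_w(i)|$. Hence

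$$I_w\subseteq F_\sigma:=\{p\in\Pi:\ U_p\le C^2\rho^2\ell^\sigma_{i_p}\}.$$

Since $\mathbb E|F_\sigma|\le rC^5$, Markov's inequality shows that $\mathcal F=\{F_\sigma:|F_\sigma|\le2rC^5\}$ has the required properties.

**Proof when $H<C$.** Set

$$h=rH,\qquad\gamma=\rho^2/C,\qquad\theta^2=h\gamma .$$

Fix $w\in\mathcal W$ and write $g_i=g_w(i)$. We construct a set $F_w\supseteq I_w$ that, with probability at least $0.7$, is small and has a short description.

*Step 1: replacing sums by maxima.* We use the exponential race representation of renormalized weights (Yellott, 1977). Let $E_1,\dots,E_C$ be independent standard exponential variables. Let $b_c$ be the smallest integer power of $2$ that is at least $w_c/E_c$, and put

$$b(i)=\max_{c\in A_i}b_c,\qquad y_i=\frac{\langle a_i,w\rangle}{b(i)},\qquad \xi_i=w(A_i)\min_{c\in A_i}\frac{E_c}{w_c}.$$

Each $\xi_i$ is standard exponential. Moreover $\xi_i|g_i|/2\le|y_i|\le\xi_i|g_i|$ and $w_c/b_c\le E_c$. Call row $i$, and any point on it, *exceptional* if $\xi_i<2/h^2$. On every other row, $|g_i|\le h^2|y_i|$.

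The left sides of the two inequalities

$$\sum_iy_i^2+\gamma\sum_c\frac{w_c^2}{b_c^2}\le12\rho^2,\qquad\sum_{i\text{ exceptional}}g_i^2\le\frac{6\rho^2}{h^2} \tag{3}$$

have means at most $4\rho^2$ and $2\rho^2/h^2$. By Markov's inequality, some value of $(E_c)$ satisfies both. Fix such a value, without reference to $\Pi$.

*Step 2: approximating a linear function.* For $V\subseteq[C]$, define

$$X(V)=\{i:A_i\subseteq V\},\qquad M_V=\gamma I+\sum_{i\in X(V)}a_ia_i^\top,\qquad\ell_i(V)=a_i^\top M_V^{-1}a_i .$$

Given $z\in\mathbb R^C$, we construct $\hat z$ such that

$$|\langle a_i,z-\hat z\rangle|\le\theta\sqrt{\ell_i(V)}\quad\text{for all }i\in X(V), \tag{4}$$

by a relaxation method (Agmon, 1954). Start with $\hat z=0$. While (4) fails, take the first row $i$ where it fails and add $\pm\theta M_V^{-1}a_i/\sqrt{\ell_i(V)}$ to $\hat z$, with the sign of $\langle a_i,z-\hat z\rangle$. Call this a *correction*. It decreases $(z-\hat z)^\top M_V(z-\hat z)$ by

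$$\frac{2\theta\,|\langle a_i,z-\hat z\rangle|}{\sqrt{\ell_i(V)}}-\theta^2>\theta^2 .$$

There are therefore at most $z^\top M_Vz/\theta^2$ corrections. The vector $\hat z$ is determined by $V$ and by the rows and signs of the corrections.

*Step 3: marking points in stages.* Initially no point of $\Pi$ is marked. At stage $t=1,2,\dots$, let $I^t$ be the set of unmarked, nonexceptional points of $I_w$. Let $V_t$ be the set of forecasters involved in points of $I^t$. If $V_t$ is empty, stop. Otherwise put

$$\beta_t=\max_{c\in V_t}b_c,\qquad z_t=\big(w_c\mathbf 1\{c\in V_t\}/\beta_t\big)_{c\le C},$$

and obtain $\hat z_t$ from Step 2 with $V=V_t$ and $z=z_t$. For $i\in X(V_t)$, set

$$\tau_t(i)=h^4\Big(|\langle a_i,\hat z_t\rangle|+\theta\sqrt{\ell_i(V_t)}\Big)^2 .$$

Mark every unmarked $p\in\Pi$ with $i_p\in X(V_t)$ and $U_p\le\tau_t(i_p)$.

The sets $V_t$ decrease. Suppose $p\in I^t$ lies on a row $i$ with $b(i)=\beta_t$. Then $\langle a_i,z_t\rangle=y_i$, so (4) gives

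$$U_p<g_i^2\le h^4y_i^2\le\tau_t(i),$$

and $p$ is marked. Thus no forecaster with $b_c=\beta_t$ remains in $V_{t+1}$. It follows that $\beta_t$ at least halves at each stage and that the process stops after at most $C$ stages.

Let $F_w$ consist of all marked points together with the exceptional points of $I_w$. Then $I_w\subseteq F_w$.

We now count corrections. For $i\in X(V_t)$ we have $\langle a_i,z_t\rangle=y_ib(i)/\beta_t$ with $b(i)\le\beta_t$. Likewise $b_c\le\beta_t$ for $c\in V_t$. Summing geometric series and using (3),

$$\sum_tz_t^\top M_{V_t}z_t\le\frac43\Big(\sum_iy_i^2+\gamma\sum_c\frac{w_c^2}{b_c^2}\Big)\le16\rho^2 .$$

So there are at most $16\rho^2/\theta^2=16C/h$ corrections over all stages.

We next count marks. By (4),

$$\tau_t(i)\le h^4\{2y_i^2+8\theta^2\ell_i(V_t)\}.$$

The quantity $\ell_i(V_t)$ is nondecreasing in $t$, so it is largest at the last stage for which $i\in X(V_t)$. We sum these last values by the determinant argument used for online leverage scores (Cohen et al., 2020). Applying $1-s\le-\log s$ to eigenvalues gives

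$$\sum_{i\in X(V_t)\setminus X(V_{t+1})}\ell_i(V_t)=\operatorname{tr}\big(I-M_{V_t}^{-1}M_{V_{t+1}}\big)\le\log\frac{\det M_{V_t}}{\det M_{V_{t+1}}}.$$

The sum over $t$ telescopes. Since $M_\emptyset=\gamma I$, $\|a_i\|^2\le C$ and $\gamma\ge1/C$, it is at most $C\log(1+mC)\le CH$. Let $\tau^*(i)$ be the largest $\tau_t(i)$ over the stages with $i\in X(V_t)$, or zero if there are none. Then

$$\sum_i\tau^*(i)\le h^4(24\rho^2+8hH\rho^2)\le32h^6\rho^2 .$$

The sets $V_t$ and thresholds $\tau_t$ depend on $\Pi$ only through $I_w$. The process $\Pi\setminus I_w$ is independent of $I_w$, because the two are restrictions of a Poisson process to disjoint regions. The expected number of marked points is therefore at most $rC+32\kappa h^6\rho^2\le33Ch^7$.

By (3), the expected number of exceptional points of $I_w$ is at most $6rC/h^2\le6C/h$. Also $\mathbb E|\Pi|\le rCm$. Call $w$ *good* if

* at most $330Ch^7$ points are marked,
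* $I_w$ has at most $60C/h$ exceptional points, and
* $|\Pi|\le10rCm$.

By Markov's inequality, $w$ is good with probability at least $0.7$. In that case $|F_w|\le390Ch^7$. We take $\mathcal F=\{F_w:w\in\mathcal W\text{ is good}\}$, and it remains to bound $|\mathcal F|$.

*Step 4: a short description of $F_w$.* Fix $\Pi$ and a good $w$. The construction has the property

$$c\in V_t\iff\text{some point involving }c\text{ is marked at stage }t\text{ or later}. \tag{5}$$

The forward implication holds because every point of $I^t$ is eventually marked. The reverse implication holds because a point marked at stage $t'\ge t$ involves only forecasters in $V_{t'}\subseteq V_t$.

List the marked points by stage, and lexicographically within each stage. We designate some of them as *signposts*. For each $c$, let $k_c$ be the number of listed points involving $c$ that come after the last signpost involving $c$. If no signpost involves $c$, count from the start of the list.

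Choose each marked point as a signpost independently with probability $h^{-8}$. The expected number of signposts is at most $330C/h$. Reading the list backwards shows that $k_c$ is dominated by a geometric variable, so $\mathbb Ek_c\le h^8$. By Markov's inequality, some choice has at most $990C/h$ signposts and $\sum_ck_c\le3Ch^8$. Fix such a choice.

The *record* of $w$ consists of

1. the exceptional points of $I_w$;
2. the stage, row and sign of every correction;
3. the signposts;
4. the vector $(k_c)_{c\le C}$.

The record and $\Pi$ determine $F_w$ without any further knowledge of $w$. To see this, suppose the marks made before stage $t$ have been reconstructed. By (5), $c\in V_t$ exactly when one of the following holds:

* some signpost involving $c$ is still unmarked;
* all signposts involving $c$ are marked, but fewer than $k_c$ points involving $c$ have been marked since the last of them (or since the start, if there are none).

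This determines $V_t$. If $V_t$ is nonempty, the recorded corrections determine $\hat z_t$, hence $\tau_t$, and hence the marks made at stage $t$. Induction recovers all marked points, and item 1 supplies the rest of $F_w$.

Items 1–3 are lists of total length at most $KC/h$. Each entry takes at most $10rCm\le e^{Kh}$ values, so there are at most $e^{KC}$ possibilities for these lists. Item 4 has at most $\{e(1+3h^8)\}^C$ possibilities. Thus $|\mathcal F|\le h^{KC}$, which proves the lemma. ∎

**Completion of the proof of Theorem 1.** Define the *trace* of $w$ to be the pair of sets

$$I_w^\pm=\Big\{p\in\Pi:\ \pm\langle a_{i_p},w\rangle>\sqrt{U_p}\,w(A_{i_p})\Big\},$$

whose union is $I_w$. If $I_w\subseteq F$, the trace is determined by $2|F|$ homogeneous linear inequalities in $w$. By Sauer's lemma and Lemma 1, at most $(r\Theta)^{KC}$ distinct traces are contained in members of $\mathcal F$.

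Now take distinct $w,w'\in\mathcal W$. On row $i$, the values of $U$ that distinguish their traces form a set of length $|g_w(i)^2-g_{w'}(i)^2|$ if the two signs agree, and of length $\max\{g_w(i)^2,g_{w'}(i)^2\}$ otherwise. Both lengths are at least $\{g_w(i)-g_{w'}(i)\}^2/4$. The two traces therefore coincide with probability at most

$$\exp(-\kappa\delta^2\rho^2/4)=\exp(-rC\delta^2/4).$$

Put $\zeta=\log(4N)/C$. If $\zeta\le1$ there is nothing to prove. Otherwise choose $r=4\zeta/\delta^2$, which makes the last probability $1/(4N)$. For each $w\in\mathcal W$, with probability at least $1/4$ its trace is contained in a member of $\mathcal F$ and differs from all the other traces. For some realization of $\Pi$ this holds for at least $N/4$ vectors, so $N/4\le(r\Theta)^{KC}$. Consequently

$$\zeta\le K\{\log(4\zeta)+2\log(1/\delta)+\log\Theta\}.$$

The term $K\log(4\zeta)$ is at most $\zeta/2$ plus a universal constant, and $\log\Theta\ge\log2$. Rearranging proves the theorem. ∎

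### 5.3 Proof of theorem 2

Rescaling the outcome, we may assume $B=1$. Write $\Lambda=\varphi(C,n)$. In each round let $e_c=P_c-\mathbf 1\{Y\le\cdot\}\in L^2(\mathbb R)$, and let $e_w=\sum_{c\in A}w_ce_c/w(A)$. All these vectors have norm at most one, and $\mathrm{CRPS}(\bar P_w,Y)=\|e_w\|^2$.

**Lemma 2.** *For every sample satisfying (1), $\int Q_n\,d\pi_n^{(\eta)}\le\inf Q_n+KC/n$.*

**Proof.** Let $\epsilon=1/n$. Fix $w\in\Omega$ and relabel so that $w_1\ge\dots\ge w_C$. Define unnormalized weights by

$$\tilde w_1=1,\qquad\tilde w_{c+1}=\tilde w_c\max\{w_{c+1}/w_c,\ \epsilon/C\}.$$

Then $(\epsilon/C)^C\le\tilde w_c\le1$.

Let $A$ be nonempty, with smallest element $c_0$. For each $c\in A$, the ratios $w_c/w_{c_0}$ and $\tilde w_c/\tilde w_{c_0}$ are either equal or both at most $\epsilon/C$. The normalized restrictions of $w$ and $\tilde w$ to $A$ are therefore within $2\epsilon$ in $\ell_1$ distance. If $u_c\in[\tilde w_c,(1+\epsilon)\tilde w_c]$ for all $c$, the same bound holds for $u$ and $\tilde w$. Hence $\|e_u-e_w\|\le4\epsilon$ in every round.

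The prior is the law of a normalized vector of independent Gamma$(\lambda,1)$ variables. Since $\lambda\le1$ and $1/\Gamma(\lambda)\ge\lambda$, such a variable lies in $[\tilde w_c,(1+\epsilon)\tilde w_c]$ with probability at least $\epsilon\lambda\tilde w_c^\lambda/(2e^2)$. Thus there is a set $\Omega_w\subseteq\Omega$ on which $\|e_u-e_w\|\le4/n$ in every round, and

$$-\log\pi(\Omega_w)\le C\log(2e^2nC)+\lambda C^2\log(nC)\le K\lambda C^2\log n .$$

For any $u,v\in\Omega$, we have $Q_n\le Q_n(u,v)+8/n$ on $\Omega_u\times\Omega_v$. Apply the variational principle with $\nu$ equal to the prior conditioned on this set. This gives

$$\int Q_n\,d\pi_n^{(\eta)}\le Q_n(u,v)+\frac8n+\frac{K\lambda C^2\log n}{\eta n}.$$

The assumption on $\eta$ completes the proof. ∎

Now fix $w\in\Omega$ with $R(\bar P_w)\le R^*+1/n$. Define the following functions of a round:

$$\Delta_u=e_u-e_w,\qquad q_{u,v}=\|\Delta_u\|^2+\|\Delta_v\|^2,\qquad d_{u,v}=\Big\|\frac{e_u+e_v}2\Big\|^2-\|e_w\|^2 .$$

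With $\mathbb E_n$ denoting the sample average, put

$$W=\sup_{u,v}\Big\{\mathbb Ed_{u,v}-\mathbb E_nd_{u,v}-\tfrac18\mathbb E_nq_{u,v}\Big\}.$$

Continuity in $(u,v)$ makes this supremum measurable.

**Lemma 3.** *With probability at least $1-e^{-x}$, $nW\le K(C\Lambda+x)$.*

**Proof.** Let $f_{u,v}=d_{u,v}+q_{u,v}/16$. Then $f_{w,w}=0$. Since $\|e_u\|\le1$ and $\|\Delta_u\|\le2$,

$$|f_{u,v}-f_{u',v'}|\le\tfrac54\big(\|\Delta_u-\Delta_{u'}\|+\|\Delta_v-\Delta_{v'}\|\big). \tag{6}$$

First condition on the sample. In each round, choose $C$ orthonormal vectors whose span contains $e_c-e_w$ for all $c\in A$. The coordinates of

$$\frac{\Delta_u}2=\frac1{u(A)}\sum_{c\in A}u_c\,\frac{e_c-e_w}2,$$

collected over all rounds, form a vector $g_u$ as in Theorem 1, with $m=nC$. Since $n\ge C$, we have $\varphi(C,mC)\le\varphi(C,n^3)\le3\Lambda$.

For $\rho\ge1$, consider

$$\mathcal T_\rho=\Big\{\big(f_{u,v}(Z_i)\big)_{i\le n}:\ \sum_iq_{u,v}(Z_i)\le\rho^2\Big\}.$$

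By (6) this set has diameter at most $K\rho$. Apply Theorem 1 to $u$ and $v$ separately and use (6) again. For $0<\delta\le1$, the covering number of $\mathcal T_\rho$ at radius $5\delta\rho$ is then at most $\exp[KC\{\Lambda+\log(1/\delta)\}]$. Dudley's inequality gives, with probability at least $1-2e^{-x}$ over the signs,

$$\sup_{f\in\mathcal T_\rho}\sum_i\sigma_if_i\le K\rho\sqrt{C\Lambda+x}.$$

Apply this for every integer $k\ge0$, with $\rho_k^2=4^k(C\Lambda+x)$ and with $x+k$ in place of $x$. The failure probabilities sum to at most $4e^{-x}$. Outside the failure event, a pair with $\rho_{k-1}^2<\sum_iq_{u,v}(Z_i)\le\rho_k^2$, where $k\ge1$, satisfies

$$\sum_i\Big\{\sigma_if_{u,v}(Z_i)-\frac{q_{u,v}(Z_i)}{16}\Big\}\le(C\Lambda+x)\Big(K2^k\sqrt{1+k}-\frac{4^k}{64}\Big).$$

The last factor is bounded above uniformly in $k$. Pairs with $\sum_iq_{u,v}(Z_i)\le\rho_0^2$ are covered by the case $k=0$. Let $T$ be the supremum of the left side over all $(u,v)$. For a universal $K_1$ we have shown that $\mathbb P_\sigma\{T>K_1(C\Lambda+x)\}\le4e^{-x}$ for all $x>0$. Integrating this tail and averaging over the sample,

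$$\mathbb E\exp\{T/(2K_1)\}\le5e^{C\Lambda/2}. \tag{7}$$

Finally, write

$$W=\sup_{u,v}\big\{(\mathbb E-\mathbb E_n)f_{u,v}-\tfrac1{16}(\mathbb E+\mathbb E_n)q_{u,v}\big\}.$$

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample. Apply Jensen's inequality, and then exchange $Z_i$ and $Z_i'$ according to $\sigma_i$. For $s>0$ this gives

$$\mathbb Ee^{snW}\le\mathbb E\exp\Big(s\sup_{u,v}\sum_i\Big[\sigma_i\{f_{u,v}(Z_i')-f_{u,v}(Z_i)\}-\frac{q_{u,v}(Z_i')+q_{u,v}(Z_i)}{16}\Big]\Big).$$

The supremum is at most the sum of two variables each distributed as $T$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{snW}\le\mathbb Ee^{2sT}$. Take $s=1/(4K_1)$ and apply (7) and Markov's inequality. ∎

By the definition of $W$ and Proposition 1, all $u,v\in\Omega$ satisfy

$$R(\bar P_{u,v})-R(\bar P_w)\le W+\mathbb E_nd_{u,v}+\tfrac18\mathbb E_nq_{u,v}\le W+2\{Q_n(u,v)-\inf Q_n\}.$$

Integrate against $\pi_n^{(\eta)}$. Convexity of the CRPS and Lemma 2 give $R(\hat P_n)-R^*\le W+KC/n$. Lemma 3 finishes the proof. ∎

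### 5.4 Proof of theorem 3

Again take $B=1$. Both constructions use outcomes and forecasts supported on $\{0,1\}$. We identify such a forecast with the probability $p$ that it gives to $1$, so its CRPS is $(p-Y)^2$. For an arbitrary CDF $P$, the Cauchy–Schwarz inequality on $[0,1]$ gives

$$\mathrm{CRPS}(P,Y)\ge(p-Y)^2\quad\text{with}\quad p=\int_0^1\{1-P(t)\}\,dt .$$

It therefore suffices to consider rules that output a probability.

We use one testing bound. Suppose $M$ laws have likelihood ratios $r_1,\dots,r_M$ with respect to a reference law $\mathbb P_0$, and $\mathbb E_0r_j^2\le\chi$ for every $j$. By the Cauchy–Schwarz inequality, any test $\psi$ satisfies

$$\frac1M\sum_j\mathbb P_j(\psi=j)\le\frac1M\sum_j\sqrt{\chi\,\mathbb P_0(\psi=j)}\le\sqrt{\frac\chi M}. \tag{8}$$

**Part (a).** The construction makes each of many pairs of forecasters informative at one of $L$ nested scales. A similar choice among scales produces the iterated logarithm in isotonic regression (Gao et al., 2020).

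Put

$$J=\lceil C/4\rceil,\qquad L=\min\{J,\ 1+\lfloor\log_8(n/C)\rfloor\}.$$

For $j\le J$, forecasters $j^+$ and $j^-$ always forecast $1$ and $0$, respectively. Forecasters $o_2,\dots,o_L$ always forecast $1/2$. This uses at most $3J-1\le C$ forecasters, and any others never submit. The submission patterns are

$$A_{j,1}=\{j^+,j^-\},\qquad A_{j,k}=\{j^+,j^-,o_k\}\quad(2\le k\le L).$$

Pattern $A_{j,k}$ has probability $\mu_k=4^k\log(2L)/(4n)$. Since $\log(2L)\le2^{L-1}\log2$ and $8^{L-1}\le n/C$, the total probability of these patterns is at most

$$\frac{J4^L\log(2L)}{3n}\le\frac{4\log2}{3}\,\frac JC\le1 .$$

With the remaining probability, $A=\{1^+\}$ and $Y=1$.

Pair $j$ has a parameter $\vartheta_j=(l_j,s_j)\in[L]\times\{-1,1\}$, and

$$\mathbb P(Y=1\mid A=A_{j,k})=p_{\vartheta_j}(k):=\tfrac12+s_j2^{-l_j-1}\mathbf 1\{k\le l_j\}.$$

These probabilities are limits of renormalized pools. Indeed, take weights proportional to

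$$w_{j^\pm}=t^{2l_j}\big(\tfrac12\pm s_j2^{-l_j-1}\big),\qquad w_{o_k}=t^{2k-1},$$

and let $t\to\infty$. On $A_{j,k}$, the pair dominates if $k\le l_j$, and $o_k$ dominates otherwise. So $R^*$ is the risk of the true conditional probabilities. A rule that predicts $\hat p_j(k)$ on $A_{j,k}$ therefore has excess risk at least

$$\sum_{j\le J}\|\hat p_j-p_{\vartheta_j}\|_\mu^2,\qquad\text{where }\|p\|_\mu^2=\sum_{k\le L}\mu_kp(k)^2 .$$

Take two distinct values $(l,s)$ and $(l',s')$ with $l\le l'$. Their probabilities differ by at least $2^{-l'-1}$ at $k=l'$. Their squared distance is thus at least $\mu_{l'}4^{-l'-1}=\log(2L)/(16n)$.

Draw the $\vartheta_j$ independently and uniformly. Fix $j$ and condition on the other parameters. As reference law, take the one with outcome probability $1/2$ on all patterns of pair $j$. For one round, the second moment of the likelihood ratio is

$$1+4^{-l_j}\sum_{k\le l_j}\mu_k\le1+\frac{\log(2L)}{3n}.$$

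For the whole sample it is at most $(2L)^{1/3}$. By (8) with $M=2L$, any test identifies $\vartheta_j$ with probability at most $(2L)^{-1/3}<4/5$.

Apply this to the test that selects the $p_\vartheta$ closest to $\hat p_j$. When that test errs, $\|\hat p_j-p_{\vartheta_j}\|_\mu^2\ge\log(2L)/(64n)$. Summing over $j$, the average excess risk is at least $J\log(2L)/(320n)$. Finally, $J\ge C/4$ and

$$\min\{C,\ 2+\log(n/C)\}\le5L\le(2L)^3,$$

so $\log(2L)\ge\varphi(C,n/C)/3$. This proves (a).

**Part (b).** We create two distant and nearly tied optima, the obstruction identified for nonconvex classes by Lee et al. (1998).

Form $J=\lfloor C/3\rfloor$ disjoint triples of forecasters. Let $Y=0$ always, and put $\epsilon=\frac12\sqrt{J/n}\le\frac12$. Each triple has its own sign $s\in\{-1,1\}$. Labelling its members $1,2,3$, it generates the following rounds.

| Pattern | Forecasts | Probability |
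|---|---|---|
| $\{1,3\}$ | $1,\ 0$ | $(1+s\epsilon)/(26J)$ |
| $\{2,3\}$ | $1,\ 0$ | $(1-s\epsilon)/(26J)$ |
| $\{1,2,3\}$ | $0,\ 0,\ 1$ | $24/(26J)$ |

The triple contributes $\Psi_s(w)/(26J)$ to $R(\bar P_w)$, where

$$\Psi_s(w)=(1+s\epsilon)x_1^2+(1-s\epsilon)x_2^2+24x_3^2$$

and

$$x_1=\frac{w_1}{w_1+w_3},\qquad x_2=\frac{w_2}{w_2+w_3},\qquad x_3=\frac{w_3}{w_1+w_2+w_3}.$$

Different triples can be optimized separately. Sending one of $w_1/w_3$ and $w_2/w_3$ to infinity and the other to zero shows that $\inf\Psi_s\le1-\epsilon$.

We claim that $s(w_1-w_2)\ge0$ implies $\Psi_s(w)-\inf\Psi_s\ge\epsilon/2$. By symmetry take $s=1$, so that $x_1\ge x_2$ and $x_3\ge(1-x_1)/2$. If $x_1^2-x_2^2\ge1/4$, exchanging $w_1$ and $w_2$ lowers $\Psi_1$ by $2\epsilon(x_1^2-x_2^2)\ge\epsilon/2$. Otherwise

$$\Psi_1(w)\ge2x_1^2-\tfrac14+6(1-x_1)^2\ge\tfrac54,$$

which exceeds the infimum by at least $1/4\ge\epsilon/2$. This proves the claim.

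Draw the signs independently and uniformly. Fix one triple and condition on the other signs. As reference law, set $s=0$ for this triple. The second moment of the sample likelihood ratio is

$$\Big(1+\frac{\epsilon^2}{13J}\Big)^n\le e^{1/52}.$$

By (8) with $M=2$, the test that declares $s=1$ exactly when $\hat w_1<\hat w_2$ errs with probability at least $1/5$. Whenever it errs, $s(\hat w_1-\hat w_2)\ge0$. Summing over the triples, the average excess risk is at least

$$J\cdot\frac1{26J}\cdot\frac15\cdot\frac\epsilon2=\frac1{520}\sqrt{\frac Jn}.$$

Since $J\ge C/5$, this proves (b). ∎
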